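# OPTIMAL WEAK-TO-STRONG GENERALIZATION FROM UNDERSPECIFIED TEACHERS WITH MANY OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weak-to-strong generalization occurs when a student that sees only a weaker teacher's predictions becomes more accurate than that teacher. For random feature models, existing theory treats one scalar target and finds a ceiling: an early-stopped student can at best square the teacher's error.

We show that this ceiling disappears when the teacher's hidden layer serves many outputs, even if the tasks are statistically independent. For an underspecified linear teacher with $M$ neurons and $C$ outputs, we determine up to constants the smallest error that any student can achieve, for every $C$ and all spectra satisfying a doubling condition. Under power laws, the scaling exponent of every single-output student is bounded, while with $M$ outputs it grows without bound with the smoothness of the tasks. Tasks in a known $N$-dimensional space can be recovered exactly if and only if $\min\{M,C\}\ge N$, however poor the teacher is. Finally, we give a gradient-based student that applies to any teacher with an optimal last layer. For ReLU networks with at least $M$ outputs it is optimal up to logarithms, without a Gaussian universality assumption.

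## 1 INTRODUCTION

Aligning a highly capable model requires learning from supervisors that are less capable than the model. Burns et al. (2023) found that a large model finetuned on a small model's labels often surpasses it. The manuscript *Provable Weak-to-Strong Generalization via Overspecified Students and Underspecified Teachers* (cited as OSUT) models the small model as a random feature network too narrow to represent the ground truth. It gives spectra for which an early-stopped student improves on such a teacher. We address the question behind that model: **how much of the ground truth can be recovered from an underspecified teacher?** Three observations guide our answer.

- (**O1**) The errors of such a teacher are systematic. They come from one fixed projection, determined by its hidden layer.
- (**O2**) One hidden layer usually serves many outputs. The smallest GPT-2 computes 50,257 logits from 768 features.
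- (**O3**) A student with fixed features that minimizes the ordinary squared loss treats each output separately, so it cannot exploit the shared projection.

The closest work is that of Medvedev et al. (2025). They prove that early-stopped gradient flow, and a broad class of related methods, has error at least of order $\mathcal E_{\mathsf{TE}}^2$, where $\mathcal E_{\mathsf{TE}}$ is the teacher's normalized error. Oliveira & Paquette (2026) show, assuming Gaussian universality and deterministic equivalence, that ReLU networks attain this order. Both papers concern one output and restricted students. We allow all students and any number of outputs. Our contributions are as follows.

- We prove matching upper and lower bounds on the optimal student error in the linear model (Theorem 4.2). This yields a necessary and sufficient spectral condition for recovering the whole performance gap.
- We show that unrelated outputs change the scaling law (Corollary 4.3), and we find the exact threshold for perfect recovery (Theorem 4.4).
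- We show that inserting one projection into the student's loss lets gradient flow pass the quadratic ceiling (Theorem 4.5). For ReLU teachers and smooth enough tasks, the student's error is below any prescribed power of the teacher's (Theorem 4.6).

## 2 RELATED WORK

**Theory of Weak to Strong Generalization.** Charikar et al. (2024) measure the gain by the student–teacher misfit. Dong et al. (2025) and Xue et al. (2025) relate it to the two models' feature spaces. Wu et al. (2026) obtain improved scaling laws for two-stage random feature ridge regression with a scalar target. Wu & Sahai (2024) treat binary and multilabel classification with a nearly random teacher, through benign overfitting. Awano & Suzuki (2026) study a student pretrained on several tasks and a teacher specialized to one. To our knowledge, the optimal student error as a function of the number of teacher outputs has not been determined before.

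**Learning from Misspecified Models.** Several of our ingredients are classical. Indirect inference identifies a true model from a fitted wrong one (Gouriéroux et al., 1993). Unrelated regressions can help each other through correlated errors (Zellner, 1962). The student in Theorem 4.5 is two-stage least squares (Basmann, 1957), with the teacher's own outputs as instruments. The last step of its analysis is the oblique projection bound of generalized sampling (Adcock et al., 2013), where the measurement space is known in advance. Carlini et al. (2024) use the low rank of logits to extract part of a language model.

**Random Projections.** The learnabilities $L_i$ below come from Simon et al. (2023) and LeJeune et al. (2024), as in OSUT. Our estimates use the head–tail splitting of Halko et al. (2011) and Krieg & Ullrich (2021).

## 3 PROBLEM SETUP AND PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^+$ for the pseudoinverse. The orthogonal projector onto the column space of $X$ is $P_X$, and $Q_X=I-P_X$. For an index set $K$, $X_K$ consists of the rows in $K$; for the diagonal matrices $\Lambda$ and $S$ it is the principal submatrix. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors.

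### 3.1 BACKGROUND AND PROBLEM SETUP

Inputs follow a distribution $\mathcal D$. There are $C$ ground-truth functions in $L^2(\mathcal D)$, called tasks, which form the columns of $V$. A predictor $\hat V$ has mean squared error (MSE)
$$\mathcal L(\hat V)=C^{-1}\|\hat V-V\|_F^2 .$$

**Teacher Model.** The teacher has $M$ hidden neurons shared by all outputs, and its last layer minimizes the population loss. Let $P$ project onto the span of these neurons, and let $Q=I-P$. The teacher's predictions are $Y=PV$. In particular,
$$Y^\top V=Y^\top Y. \tag{1}$$
The right side is observable, so (1) gives $C^2$ exact linear equations for the ground truth.

**Student Model.** A student is any measurable map $Y\mapsto\hat V$. It sees neither true labels nor the teacher's weights. As in OSUT, it has population access to the teacher's predictions.

**Performance Measure.** For random tasks and features, put $\mathcal E_{\mathsf{TE}}=\mathbb E\mathcal L(Y)$ and
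$$\mathcal E^*(M,C)=\inf_{\text{students}}\mathbb E\mathcal L(\hat V).$$
An overspecified student trained on true labels has zero error. The best possible *performance gap recovered* (PGR) is therefore $1-\mathcal E^*/\mathcal E_{\mathsf{TE}}$.

## 4 THEORETICAL CHARACTERIZATION OF THE OPTIMAL STUDENT

Section 4.1 treats linear networks, and Section 4.2 treats general and ReLU teachers. Section 4.3 explains the argument. Complete proofs are in Appendices A–C.

### 4.1 LINEAR TASKS AND TWO-LAYER LINEAR NETWORKS

**Groundtruth Model.** Let $x\sim\mathcal N(0,\Lambda)$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\succ0$ and $d>M$. Identify $x\mapsto x^\top\theta$ with its signal vector $\Lambda^{1/2}\theta$. The teacher's neurons are the columns of $A=\Lambda^{1/2}U$, where $U\in\mathbb R^{d\times M}$ is standard Gaussian, so $P=P_A$.

The columns of $V$ are independent $\mathcal N(0,S)$ vectors, independent of $U$, with $S=\operatorname{diag}(s_1,\dots,s_d)$. Thus the true values of one task carry no information about another. The student may depend on $\Lambda,S,M,C$.

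**Assumption 1.** We have $d\ge4M$. The sequences $(\lambda_i)$ and $(s_i)$ are positive and nonincreasing. For some $\delta>0$, $\lambda_{2i}\ge\delta\lambda_i$ and $s_{2i}\ge\delta s_i$ whenever $2i\le d$. The width $M$ exceeds a constant depending on $\delta$.

Under this assumption, all hidden constants depend only on $\delta$. In particular, $d/M$ can be arbitrarily large. Define $\kappa>0$, $L_i$ and $h_i$ by
$$L_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad \sum_iL_i=M,\qquad h_i=L_i(1-L_i).$$

**Proposition 4.1** (Teacher MSE). *Under Assumption 1, $\mathcal E_{\mathsf{TE}}\asymp\sum_i(1-L_i)s_i$ for every $C$.*

**Remark 1:** This agrees with the known deterministic equivalent (see Oliveira & Paquette, 2026). Theorem 4.1 of OSUT has $(1-L_i)^2$ instead. That is the eigenlearning formula for a learner limited by samples, and it does not describe an orthogonal projection in general. We do not use it.

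Our main result is the following.

**Theorem 4.2** (Optimal student MSE). *Suppose Assumption 1 holds. For $1\le C\le M$,*
$$\mathcal E^*(M,C)\asymp\sum_{i>C}\phi_i,\qquad \phi_i=\min\Bigg\{s_i,\ \sum_{j=1}^d\min\Big(\frac{s_i}{C},\ \frac{\kappa h_js_j}{M\lambda_i}\Big)\Bigg\}. \tag{2}$$
*For $C\ge M$, $\mathcal E^*(M,C)\asymp\sum_{i>M}s_i$. An explicit student attains the upper bounds.*

**Remark 2:** The term $\kappa h_js_j/(M\lambda_i)$ is the noise that mode $j$ of a task leaks into the estimate of mode $i$. With one output, these leaks add up. With $C$ outputs, each leak has the same coefficient in every output, and it can be removed by giving up a fraction $1/C$ of mode $i$. The leading modes drop out of the sum because (1) determines them from the others.

**Remark 3:** Along any sequence of problems with fixed $\delta$, PGR can tend to 1 if and only if the expression in Theorem 4.2 is $o(\sum_i(1-L_i)s_i)$. Also, $\sum_{i>M}s_i$ is the error of the best $M$ features for the task distribution. So with $M$ outputs, the student of a random teacher matches an optimally designed teacher of the same width, up to a constant.

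**Corollary 4.3** (Scaling laws). *Let $\lambda_i=i^{-a}$ and $s_i=i^{-b}$, where $a>1$ or $a=0$, and $b>a+1$. Let $d\ge4M$ with $M$ large. Put $\gamma=\frac{b-1}{a+b}$ and $C_*=M^{(2a+1)/(a+b+1)}$. Then $\mathcal E_{\mathsf{TE}}\asymp M^{-a}$, and for $1\le C\le M$,*
$$\mathcal E^*(M,C)\asymp\begin{cases}(M^{2a+1}C^{\,b-a-1})^{-\gamma},& b<a+2,\\[2pt] M^{-(2a+1)\gamma}\,C^{-(1-\gamma)},& b>a+2,\ C\le C_*,\\[2pt] C^{-b}\,(C^{\,a+b+1}/M^{2a+1})^{1/(b-a)},& b>a+2,\ C\ge C_*.\end{cases}$$
*The constants depend only on $a,b$.*

**Remark 4:** Any student that treats outputs separately has error at least $\mathcal E^*(M,1)\asymp M^{-(2a+1)\gamma}$. Its exponent stays below $2a+1$ however smooth the tasks are. With $M$ outputs the exponent is $b-1$. For $a=2$ and $b=10$:

| Predictor | Order of MSE |
|---|---|
| Teacher | $M^{-2}$ |
| Best student, one output | $M^{-15/4}$ |
| Best student, $M$ outputs | $M^{-9}$ |

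The case $a=0$ describes a persistently poor teacher, whose error is a fraction $1-M/d$ of that of the zero predictor.

**Theorem 4.4** (Exact recovery). *Let $\Lambda\succ0$ and $M<d$ be arbitrary. Suppose $s_i>0$ for $i\le N$ and $s_i=0$ for $i>N$. Then $\mathcal E^*(M,C)=0$ if and only if $\min\{M,C\}\ge N$.*

### 4.2 NONLINEAR TASKS AND TWO-LAYER RELU NETWORKS

Let the student's fixed features span a finite-dimensional space $\mathcal S\subset L^2(\mathcal D)$, with projector $\Pi$. Train its last layer by gradient flow on the *projected loss*
$$\|P_Y\hat V-Y\|_F^2. \tag{3}$$
In words, regress the student's outputs on the teacher's outputs, and compare only the fitted values with the teacher.

**Theorem 4.5** (Arbitrary teachers). *Let $V$ and the teacher's neurons be arbitrary. Suppose the columns of $\Pi V$ span $\mathcal S$, and put*
$$\rho=\min_{f\in\mathcal S,\ \|f\|=1}\|Pf\|^2,\qquad \eta=\|(I-\Pi)V(\Pi V)^+\|.$$
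*If $\eta^2<\rho$, gradient flow on (3) converges to a predictor $\hat V$ with*
$$\mathcal L(\hat V)\le\frac{\mathcal L(\Pi V)}{\rho-\eta^2}.$$

**Remark 5:** The numerator is the error of the same student trained on true labels. There is no additive term in the teacher's error and no early stopping. The teacher may be deep, and its neurons may have been trained on the tasks.

**Groundtruth Model.** Fix $d\ge2$. Let the input and the teacher's weights $u_1,\dots,u_M$ be independent and uniform on $\mathbb S^{d-1}$, with neurons $\max\{u_j^\top x,0\}$. Let $e_1=1,e_2,\dots$ be the orthonormal spherical harmonics of degrees $0,1,2,4,6,\dots$, ordered by degree. The tasks are independent copies of $\sum_i i^{-b/2}g_ie_i$, where $b>1$ and the $g_i$ are independent standard Gaussians, independent of the weights.

**Theorem 4.6** (ReLU teachers). *For sufficiently large $M$ and $C$, there is $N\asymp\min\{C,M/\log M\}$ such that the student of Theorem 4.5 with $\mathcal S=\operatorname{span}(e_1,\dots,e_N)$ satisfies, with probability at least $0.99$,*
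$$\mathcal L(\hat V)\lesssim\min\{C,M/\log M\}^{1-b},\qquad \mathcal L(Y)\gtrsim M^{-4}.$$
*For every $C$, every student has $\mathbb E\mathcal L(\hat V)\gtrsim M^{1-b}$. The constants depend only on $d,b$.*

**Remark 6:** For $C\ge M$, the student's rate is optimal up to logarithms, and $\mathcal L(\hat V)\lesssim\mathcal L(Y)^r$ for every fixed $0<r<(b-1)/4$.

### 4.3 PROOF SKETCH

Both halves of Theorem 4.2 rest on one exact change of coordinates.

**Lemma 4.7** (Elimination of modes). *Let $K\subset[d]$ have size $1\le k\le M$, and let $J=[d]\setminus K$. Let the columns of $O$ be an orthonormal basis of $\ker A_K$, chosen measurably from $A_K$. Put $B=A_JO$, $Z=A_JA_K^+$ and $D=Q_BZ$. Almost surely,*
$$Y_J=P_BV_J+DY_K,\qquad (I+D^\top D)Y_K=V_K+D^\top V_J. \tag{4}$$
*Moreover, $B=\Lambda_J^{1/2}G$ and $Z=\Lambda_J^{1/2}G'(A_KA_K^\top)^{-1/2}$, where $G,G'$ are standard Gaussian with $M-k$ and $k$ columns, and $G,G',A_K$ are independent.*

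Take a linear combination of the teacher's outputs that vanishes on the modes in $K$. By (4), it is exactly the output of a new random teacher $B$ on a task from which those modes have been deleted. The student eliminates the modes that leak most, corrects the remaining shrinkage, and recovers the leading modes from (1).

**Lemma 4.8** (Unavoidable error in a block). *Under Assumption 1, let $q$ be an integer with $2C\le q\le\lfloor M/8\rfloor/2$, and let $K=\{q+1,\dots,2q\}$. Every student satisfies $\mathbb E\|\hat V_K-V_K\|_F^2\gtrsim C\sum_{i\in K}\phi_i$.*

For this lemma, take $w$ with $w^\top Y_K=0$. We can vary $Zw$ and $w^\top V_K$ together while keeping $Y$ fixed. The conditional density along this family is explicit, and the Cramér–Rao inequality bounds its variance from below.

## 5 CONCLUSION

The value of an underspecified teacher depends on how many outputs it exposes, and unrelated outputs count. We determined this dependence up to constants for linear networks, and showed that a projected loss obtains the benefit for nonlinear teachers. The results assume squared loss, an optimal last layer, and population access to the teacher. The matching bounds for intermediate $C$ are proved only for the linear model. Finite samples, sharp constants and an empirical evaluation remain open.

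## A DEFERRED PROOFS FOR LINEAR NETWORKS

Assumption 1 is in force except in the proofs of Lemma 4.7 and Theorem 4.4. Put $n=\lfloor M/8\rfloor$. Here $e_j$ denotes a standard basis vector, and $v_i,y_i\in\mathbb R^C$ are the rows of $V,Y$.

For a nonnegative random variable $X$, write $X\prec x$ if, for each $p<\infty$, $\|X\|_{L^p}\le c(p,\delta)x$ once $M$ is large in terms of $p$. Such bounds can be multiplied, by Hölder's inequality. Any number of them with uniform constants can be added, by Minkowski's inequality. The final conclusions use only finitely many values of $p$.

### A.1 TEACHER MODEL

We first record that
$$\lambda_j\lesssim\kappa\ \ (j>n/2),\qquad \sum_{j>n}\lambda_j\asymp\sum_{j>2M}\lambda_j\asymp M\kappa. \tag{5}$$
Let $\bar\kappa=M^{-1}\sum_{j>2M}\lambda_j\ge2\lambda_{4M}$. Doubling gives (5) with $\bar\kappa$ in place of $\kappa$. The inequalities
$$\frac{2M\lambda_{2M}+M\bar\kappa}{\lambda_{2M}+\kappa}\le\sum_jL_j=M\le n+\frac1\kappa\sum_{j>n}\lambda_j$$
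then give $\bar\kappa\le\kappa\lesssim\bar\kappa$. We also use
$$\kappa h_j=\lambda_j(1-L_j)^2\asymp\min\{\lambda_j,\kappa^2/\lambda_j\},\qquad h_j/L_j^2=\kappa/\lambda_j,\qquad \sum_jh_j\le M.$$

#### A.1.1 PROOF OF LEMMA 4.7

The matrix $[A_K^+,O]$ is invertible. Listing the rows in $K$ first,
$$A[A_K^+,O]=\begin{pmatrix}I&0\\ Z&B\end{pmatrix}.$$
So the teacher minimizes $\|V_K-X\|_F^2+\|V_J-ZX-BW\|_F^2$ over $X,W$, and the optimal $X$ is $Y_K$. Minimizing over $W$ gives the first identity in (4). What remains is $\|V_K-X\|_F^2+\|Q_BV_J-DX\|_F^2$, whose normal equation is the second identity.

Finally, take $G=U_JO$ and $G'=U_JA_K^\top(A_KA_K^\top)^{-1/2}$. Given $A_K$, the matrix $[G',G]$ is $U_J$ times a fixed orthogonal matrix. ∎

#### A.1.2 ESTIMATES FOR THE REDUCED TEACHER

Let $|K|=k\le n$, with $B=A$ and $G=U$ if $K$ is empty. Put $J_0=J\cap[n]$, $J_1=J\setminus[n]$ and $F=\Lambda_J^{1/2}B(B^\top B)^{-1}$. Then
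$$\Lambda_J^{1/2}Q_B=\Lambda_J^{1/2}-FB^\top. \tag{6}$$
The numbers $\kappa,L_j,h_j$ always refer to the original teacher.

**Lemma A.1.** *Uniformly in $K$ and $i,j\in J$:*

*(a) $\|(B^\top B)^{-1}\|\prec(M\kappa)^{-1}$, $\ \|F\|^2\prec M^{-1}$, and $\|\Lambda_J^{1/2}Q_B\|^2\prec\kappa$.*

*(b) $\|\Lambda_J^{1/2}Q_Be_j\|^2\prec\kappa h_j$ and $\|B^+e_j\|^2\prec h_j/(M\kappa)$.*

*(c) $\mathbb EP_B$ is diagonal, $(P_B)_{jj}\prec L_j$, $\ \mathbb E(P_B)_{jj}\asymp L_j$, and $\mathbb E(Q_B)_{jj}\asymp1-L_j$.*

*(d) $|(P_B-\mathbb EP_B)_{ij}|^2\prec h_ih_j/M$.*

*Proof.* (a) Cut $\{n+1,\dots,d\}$ into consecutive blocks of length $2M-n$, the last possibly incomplete. For the $r$-th complete block, let $\mu_r$ be its smallest $\lambda_j$, and let $\omega_r$ be the smallest singular value of the corresponding rows of $G$. There are at least $7M/4$ such rows, so $\omega_r^{-2}\prec M^{-1}$ by Lemma C.1(ii). Monotonicity gives $(2M-n)\sum_r\mu_r\ge\sum_{j>2M}\lambda_j\gtrsim M\kappa$. By Jensen's inequality,
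$$\|(B^\top B)^{-1}\|\le\Big(\sum_r\mu_r\omega_r^2\Big)^{-1}\le\frac{\sum_r\mu_r\omega_r^{-2}}{(\sum_r\mu_r)^2}\prec\frac1{M\kappa}.$$
This argument still works if one more row of $B$ is removed.

By (5), $\|F_{J_1}\|^2\le\lambda_{n+1}\|(B^\top B)^{-1}\|\prec M^{-1}$ and $\|(\Lambda_J^{1/2}Q_B)_{J_1}\|^2\lesssim\kappa$. For the rows in $J_0$, the identities $G^\top F=I$ and $B^\top Q_B=0$ give
$$G_{J_0}^\top F_{J_0}=I-B_{J_1}^\top B_{J_1}(B^\top B)^{-1},\qquad G_{J_0}^\top(\Lambda_J^{1/2}Q_B)_{J_0}=-B_{J_1}^\top(Q_B)_{J_1}.$$
Lemma C.1 and (5) give $\|G_{J_0}^+\|^2\prec M^{-1}$ and $\|B_{J_1}\|^2\prec M\kappa$. This proves (a).

(b) The $j$-th row $b_j$ of $B$ has $\|b_j\|^2\prec M\lambda_j$. By (6) and (a), $\|\Lambda_J^{1/2}Q_Be_j\|^2\prec\lambda_j$. The same quantity is at most $\|\Lambda_J^{1/2}Q_B\|^4/\lambda_j\prec\kappa^2/\lambda_j$. Next, $B^+e_j=(B^\top B)^{-1}b_j=\lambda_j^{-1/2}F^\top e_j$. Its squared norm is therefore $\prec\min\{\lambda_j/(M\kappa^2),1/(M\lambda_j)\}\asymp h_j/(M\kappa)$.

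(c) Changing the sign of one row of $G$ shows that $\mathbb EP_B$ is diagonal. By the Sherman–Morrison formula, $(P_B)_{jj}=t/(1+t)$, where $t=b_j^\top(B_{-j}^\top B_{-j})^{-1}b_j$ and $B_{-j}$ omits row $j$. The proof of (a) gives $t\prec\lambda_j/\kappa$.

Let $g$ be the projection of $b_j$ onto the orthogonal complement of the rows in $J_0\setminus\{j\}$. That space is independent of $b_j$ and has dimension at least $3M/4$. By Cauchy–Schwarz,
$$t\ge\frac{(b_j^\top g)^2}{\|B_{-j}g\|^2}\ge\frac{\|g\|^2}{\|B_{J_1}\|^2},$$
so $t^{-1}\prec\kappa/\lambda_j$. Hence $(P_B)_{jj}/L_j$, $(Q_B)_{jj}/(1-L_j)$ and their reciprocals are all $\prec1$. Jensen's inequality gives the lower bounds on the expectations.

(d) The differential of $P_B$ is $Q_B\Lambda_J^{1/2}(dG)B^+$ plus its transpose. By (b), $\|\nabla_G(P_B)_{ij}\|_F^2\prec h_ih_j/M$. The entry $(P_B)_{ij}$ is bounded, and it is smooth outside the rank-deficient matrices, which have codimension at least two. It is thus smooth on almost every coordinate line, and Lemma C.1(iii) applies. ∎

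Since $\mathcal E_{\mathsf{TE}}=\sum_js_j\mathbb EQ_{jj}$, part (c) with $K=\emptyset$ proves Proposition 4.1.

**Lemma A.2.** *Let $1\le k\le n$ and $\underline\lambda=\min_{j\in K}\lambda_j$. For $i\in J$,*
$$\|D^\top e_i\|^2\prec\frac{k\lambda_i}{M\underline\lambda},\qquad \|D\|^2\prec\frac{\kappa}{\underline\lambda}.$$
*If $K=[k]$, then also $\|D_{J_0}\|\prec1$.*

*Proof.* We have $D=Q_B\Lambda_J^{1/2}G'(A_KA_K^\top)^{-1/2}$ and $\|(A_KA_K^\top)^{-1}\|\prec(M\underline\lambda)^{-1}$. Apply Lemma C.1(i) to $G'$, given $B$, with the following bounds.

By Lemma A.1, row $i$ of $Q_B\Lambda_J^{1/2}$ has squared norm $\prec\lambda_i$. The whole matrix has squared operator norm $\prec\kappa$ and squared Frobenius norm $\prec M\kappa$. If $K=[k]$, then $\|B_{J_0}\|^2\prec M\lambda_k$. By (6), the submatrix of rows in $J_0$ then has squared operator norm $\prec\lambda_k$, and its rank is at most $n$. ∎

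### A.2 STUDENT MODEL

Let $C\le M$ and $\Phi(q)=\sum_{i>q}\phi_i$.

**Lemma A.3.** *The ratio $\phi_i/s_i$ is nondecreasing, and $\phi_i\asymp s_i$ for $i>n$. For real $0<q\le M$, $\Phi(q)\lesssim\Phi(2q)$ and $\sum_{i>q}s_i\lesssim\sum_{i>2q}s_i$.*

*Proof.* The first claim holds because $\lambda_is_i$ is nonincreasing. If $n/2<j\le n<i$, then $\kappa h_j\gtrsim\lambda_j\ge\lambda_i$ by (5). Each such $j$ contributes $\gtrsim s_i/M$ to the inner sum in (2), which proves the second claim. Finally, $\phi_{2i}\ge\delta\phi_i$ by the first claim, and $i\mapsto2i$ maps $(q,2q]$ into $(2q,d]$. ∎

#### A.2.1 DEFINITION OF THE STUDENT

Let $C_0$ be a sufficiently large absolute constant. If $C<C_0$, put $m=0$. Otherwise, let $m$ be the largest $i\le C/8$ with $Cs_i\ge\sum_{j>C/8}s_j$, or $0$ if there is none. Note that $m\le n$.

**Rows $i>m$.** If $i>n$ or $\phi_i=s_i$, set $\hat v_i=0$. Otherwise define
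$$K_i=\Big\{j:\frac{\kappa h_js_j}{M\lambda_i}>\frac{s_i}{C}\Big\}.$$
Since $\kappa h_j\le\lambda_j$ and $C\le M$, we have $K_i\subset[i-1]$. Let $\Pi_i$ project $\mathbb R^C$ onto $\operatorname{span}\{y_j:j\in K_i\}$. Let $\ell_i=\mathbb E(P_B)_{ii}$ for $K=K_i$; this number depends only on $\Lambda,M,K_i$. Set
$$\hat v_i=\ell_i^{-1}(I-\Pi_i)y_i.$$

**Rows $i\le m$.** With $K=[m]$ and $J=[d]\setminus K$, set
$$\hat V_K=(Y_K^+)^\top\big(Y^\top Y-Y_J^\top\hat V_J\big).$$

#### A.2.2 UPPER BOUND

**Step 1: $\|\hat v_i-v_i\|^2\prec C\phi_i$ for $i>m$.** For the rows set to zero, this follows from Lemma A.3. For any other row, take $K=K_i$, so that
$$\phi_i=\frac{ks_i}{C}+\frac{\kappa}{M\lambda_i}\sum_{j\in J}h_js_j. \tag{7}$$
By (4),
$$\hat v_i-v_i=\ell_i^{-1}(I-\Pi_i)\sum_{j\in J}(P_B-\mathbb EP_B)_{ij}v_j-\Pi_iv_i.$$
In the first term, drop the contraction $I-\Pi_i$ and condition on $A$. Lemma A.1(c,d) shows that its squared norm is
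$$\prec\frac{C}{L_i^2}\sum_{j\in J}\frac{h_ih_js_j}{M}=\frac{C\kappa}{M\lambda_i}\sum_{j\in J}h_js_j.$$

The second term vanishes if $k=0$. Otherwise, (4) shows that $\Pi_i$ projects onto the row space of $X=V_K+D^\top V_J$. Given $A$, the $C$ pairs formed by a column of $X$ and the matching entry of $v_i$ are i.i.d. Gaussian. The column has covariance $\succeq s_iI$, and its covariance with the entry is $s_iD^\top e_i$.

Gaussian regression therefore gives $v_i=v'+v''$. Here $v'$ lies in the row space of $X$ and has entries of variance at most $s_i\|D^\top e_i\|^2$. The vector $v''$ is independent of $X$, with i.i.d. entries of variance at most $s_i$. By Lemma A.2,
$$\|\Pi_iv_i\|^2\prec Cs_i\,k/M+ks_i\lesssim ks_i.$$
Together with (7), this proves the claim.

**Step 2: the leading rows.** Suppose $m\ge1$. Take $K=[m]$ and $\Delta=\hat V_J-V_J$. By Step 1, $\|\Delta\|_F^2\prec C\Phi(m)$. Also $\Delta_{J_1}=-V_{J_1}$, which is independent of $A$. Almost surely $Y_KY_K^+=I$, so (1) and (4) give
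$$\hat V_K-V_K=-(Y_JY_K^+)^\top\Delta=-D^\top\Delta-(P_BV_JY_K^+)^\top P_B\Delta. \tag{8}$$
We bound the factors in turn.

Split $\Delta$ into its rows in $J_0$ and $J_1$. Lemmas A.2 and A.3 give
$$\|D^\top\Delta\|_F^2\prec C\Phi(m)+C\sum_{j>n}s_j\lesssim C\Phi(m).$$
Next, $\|(P_B)_{J_0}\|^2\le\min\{1,\|(B^\top B)^{-1}\|\|B_{J_0}\|^2\}\prec L_m$, and $(P_B)_{jj}\prec L_m$ for $j\in J$. The same splitting gives
$$\|P_B\Delta\|_F^2\prec L_mC\Phi(m).$$

The definition of $m$ implies $\sum_{j>m}s_j\le2Cs_m$. Hence $\|P_BS_J^{1/2}\|_F^2\prec CL_ms_m$. It also implies $\|S_J^{1/2}B\|^2\prec M\lambda_ms_m$, and so $\|P_BS_J^{1/2}\|^2\prec s_m\min\{1,\lambda_m/\kappa\}\asymp L_ms_m$. By Lemma C.1(i),
$$\|P_BV_J\|^2\prec CL_ms_m.$$

Finally, given $A$, the columns of $Y_K$ are i.i.d. Gaussian with covariance $\succeq s_m(1+\|D\|^2)^{-2}I$, by (4). We have $1+\|D\|^2\prec L_m^{-1}$ and $m\le C/8$. Lemma C.1(ii) gives
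$$\|Y_K^+\|^2\prec(CL_m^2s_m)^{-1}$$
for all the moments we need, provided $C_0$ is large enough. Multiplying these bounds in (8) yields $\mathbb E\|\hat V_K-V_K\|_F^2\lesssim C\Phi(m)$.

**Step 3: summation.** We have shown that $\mathbb E\mathcal L(\hat V)\lesssim\Phi(m)$. If $C<C_0$, then $\Phi(0)=\Phi(1/2)\lesssim\Phi(C)$ by Lemma A.3. Otherwise, for $m<i\le C/8$,
$$\phi_i\le\frac{\phi_i}{s_i}\cdot\frac1C\sum_{j>C/8}s_j\le\frac{\Phi(C/8)}{C}.$$
So $\Phi(m)\le2\Phi(C/8)\lesssim\Phi(C)$. In both cases,
$$\mathcal E^*(M,C)\lesssim\Phi(C). \tag{9}$$

### A.3 PROOF OF LEMMA 4.8

Use the coordinates of Lemma 4.7. Put $\lambda_+=\lambda_q$, $s_-=s_{2q}$ and $R=V_J-Y_J$. By (4),
$$R=Q_B(V_J-ZY_K),\qquad V_K=Y_K-Z^\top R. \tag{10}$$

**Step 1: an explicit conditional density.** Given $(A_K,B,V_J)$, the pair $(Z,V_K)$ has density proportional to
$$\exp\Big(-\tfrac12\|\Lambda_J^{-1/2}ZA_K\|_F^2-\tfrac12\|S_K^{-1/2}V_K\|_F^2\Big).$$
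For fixed $Z$, the map $Y_K\mapsto V_K$ is affine, with Jacobian $\det(I+Z^\top Q_BZ)^C$. Multiplying by this factor gives the density of $(Z,Y_K)$.

Let $w$ be a unit vector, chosen measurably from $Y_K$, with $w^\top Y_K=0$. Write $Z=Z'+zw^\top$ with $z=Zw$. Let $\mathcal G$ be the $\sigma$-field generated by $(A_K,B,V_J,Y_K,Z')$. Since $ZY_K=Z'Y_K$, both $R$ and $Y$ are $\mathcal G$-measurable. Moreover,
$$w^\top V_K=-z^\top R.$$

Put $T=Q_B(I+Q_BZ'Z'^\top Q_B)^{-1}Q_B$, so that $0\preceq T\preceq Q_B$. The matrix determinant lemma gives
$$\det(I+Z^\top Q_BZ)=\det(I+Z'^\top Q_BZ')\,(1+z^\top Tz). \tag{11}$$
Given $\mathcal G$, the vector $z$ therefore has density proportional to $e^{-H(z)}$, where
$$H(z)=\tfrac12\|\Lambda_J^{-1/2}(Z'+zw^\top)A_K\|_F^2+\tfrac12\|S_K^{-1/2}(Y_K-Z'^\top R-wz^\top R)\|_F^2-C\log(1+z^\top Tz).$$

**Step 2: its Hessian.** Since $Tzz^\top T\preceq(z^\top Tz)T$,
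$$-\nabla^2\log(1+z^\top Tz)\preceq\frac{2T}{1+z^\top Tz}\preceq\frac{2\|\Lambda_J^{1/2}Q_B\|^2}{1+z^\top Tz}\,\Lambda_J^{-1}.$$
By (4), the $K\times K$ block of $P$ is $(I+Z^\top Q_BZ)^{-1}$. Cramer's rule and (11) give
$$(1+z^\top Tz)^{-1}=w^\top A_K(A^\top A)^{-1}A_K^\top w\le\|A_K\|^2\|(A^\top A)^{-1}\|.$$
Hence $\nabla^2H\preceq\beta\Lambda_J^{-1}+RR^\top/s_-$, where by Lemma A.1(a)
$$\beta=\|A_K\|^2\Big(1+2C\|(A^\top A)^{-1}\|\,\|\Lambda_J^{1/2}Q_B\|^2\Big)\prec M\lambda_+.$$

Let $\bar\beta=\mathbb E[\beta\mid\mathcal G]$ and $\psi(x)=x/(1+x/s_-)$. The output of any student is $\mathcal G$-measurable. So Lemma C.2 gives
$$\mathbb E\big[\|w^\top(\hat V_K-V_K)\|^2\mid\mathcal G\big]\ge\operatorname{tr}R^\top\big(\bar\beta\Lambda_J^{-1}+RR^\top/s_-\big)^{-1}R=\operatorname{tr}\psi(R^\top\Lambda_JR/\bar\beta). \tag{12}$$

**Step 3: the residual has enough large singular values.** Define
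$$\Omega=\frac{R^\top\Lambda_JR}{M\lambda_+},\qquad \tau=C\min\Bigg\{s_-,\ \sum_{j\in J}\min\Big(\frac{s_-}{C},\frac{\kappa h_js_j}{M\lambda_+}\Big)\Bigg\}.$$
We claim that $\operatorname{tr}\psi(\Omega)\gtrsim\tau$ with probability $\gtrsim1$.

Choose deterministic numbers $t_j$ that vanish on $K$ and satisfy
$$0\le t_j\le\min\Big(\frac{s_-}{C},\frac{\kappa h_js_j}{M\lambda_+}\Big),\qquad\sum_jt_j=\frac\tau C.$$
Put $\Theta=\operatorname{diag}(\sqrt{t_j})$, $X=(\Lambda^{1/2}Q)_J$ and $X'=X(\kappa^{-1}\Lambda^{1/2}+\Lambda^{-1/2})\Theta$. Since $\sqrt{\lambda_j}/\kappa+1/\sqrt{\lambda_j}=(\kappa h_j)^{-1/2}$, we have $X'X'^\top\preceq XSX^\top/(M\lambda_+)$.

Now $\Lambda_J^{1/2}R=XV$. Given $A$, the matrix $\Omega$ thus has the law of $W^\top XSX^\top W/(M\lambda_+)$, with $W$ standard Gaussian with $C$ columns. As $\psi$ is increasing, it suffices to prove the claim for $\Omega'=W^\top X'X'^\top W$.

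We have $\|X'\|_F^2=\sum_jt_j\|Xe_j\|^2/(\kappa h_j)$, and $\|Xe_j\|^2\ge\lambda_jQ_{jj}^2$ for $j\in J$. Lemma A.1(b,c), applied to the original teacher, gives $\|X'\|_F^2\prec\tau/C$ and $\mathbb E\|X'\|_F^2\gtrsim\tau/C$. For the original teacher, (6) reads $\Lambda^{1/2}Q\Lambda^{-1/2}=I-FU^\top$. Since $\|\Theta U\|^2\prec\tau/C+Ms_-/C\lesssim Ms_-/C$,
$$\|X'\|\le\big(\kappa^{-1}\|\Lambda^{1/2}Q\|^2+1\big)\|\Theta\|+\|F\|\,\|\Theta U\|\prec\sqrt{s_-/C}.$$
Lemma C.1(i) now gives
$$\mathbb E\operatorname{tr}\Omega'\gtrsim\tau,\qquad\operatorname{tr}\Omega'\prec\tau,\qquad\|\Omega'\|\prec s_-.$$
By the Paley–Zygmund inequality, $\operatorname{tr}\Omega'\gtrsim\tau$ with probability at least some $c(\delta)>0$. By Markov's inequality, $\|\Omega'\|\lesssim s_-$ outside an event of probability $c(\delta)/2$. The claim follows from $\operatorname{tr}\psi(\Omega')\ge\operatorname{tr}\Omega'/(1+\|\Omega'\|/s_-)$.

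**Step 4: conclusion.** By Markov's inequality, $\bar\beta\lesssim M\lambda_+$ outside an event of probability $c(\delta)/4$. Also $\psi(x/r)\ge\psi(x)/r$ for $r\ge1$. So the expectation of (12) is $\gtrsim\tau$. We can choose $q-C\ge q/2$ orthonormal vectors $w$, and therefore
$$\mathbb E\|\hat V_K-V_K\|_F^2\gtrsim q\tau.$$
For $i\in K$, doubling gives $s_-\asymp s_i$ and $\lambda_+\asymp\lambda_i$. For $j\in K$, we have $2j\in J$ and $h_{2j}s_{2j}\ge\delta^2h_js_j$. Omitting $K$ from the sum defining $\tau$ thus costs only a constant factor. Hence $\tau\gtrsim C\phi_i$ for every $i\in K$. ∎

### A.4 PROOF OF THEOREM 4.2

Suppose the teacher's neurons are revealed to the student. Each output then amounts to at most $M$ linear measurements of its task. The posterior covariance of that task is $S^{1/2}(I-P')S^{1/2}$, for an orthogonal projector $P'$ of rank at most $M$. Taking traces gives, for every $C$,
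$$\mathcal E^*(M,C)\ge\sum_{i>M}s_i, \tag{13}$$
where the $s_i$ are in nonincreasing order. This uses only that the neurons are independent of the Gaussian tasks.

Let $C\le M$. The blocks of Lemma 4.8 with $q=2C,4C,\dots$ are disjoint and cover $(2C,n/2]$. By Lemma A.3 and (13), $\Phi(n/2)\lesssim\sum_{i>M}s_i\le\mathcal E^*$. Hence $\mathcal E^*\gtrsim\Phi(2C)\gtrsim\Phi(C)$, which matches (9).

For $C\ge M$, cover the outputs by at most $2C/M$ groups of size $M$, and apply (9) to each group. The resulting error is $\lesssim\sum_{i>M}s_i$, which matches (13). ∎

### A.5 PROOF OF COROLLARY 4.3

If $a>1$, then $\kappa\asymp M^{-a}$ by (5). If $a=0$, then $L_j=M/d\le1/4$. In both cases Proposition 4.1 gives $\mathcal E_{\mathsf{TE}}\asymp M^{-a}$. Also $\kappa h_j/\lambda_i\lesssim(ij)^aM^{-2a}$ for all $j$, with a matching lower bound for $j\le M$.

Put $x_i=Ci^{a+b}/M^{2a+1}$. Since $b-a>1$ and $C\le M$,
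$$\phi_i\asymp\frac{i^{-b}}{C}\min\Big\{C,\sum_{j\ge1}\min(1,x_ij^{a-b})\Big\}\asymp\frac{i^{-b}}{C}\min\big\{x_i,\ x_i^{1/(b-a)},\ C\big\}.$$
Up to constants, $i\phi_i$ is thus a continuous piecewise power of $i$, with breakpoints
$$i_1=(M^{2a+1}/C)^{1/(a+b)}\le i_2=(M^{2a+1}C^{\,b-a-1})^{1/(a+b)},\qquad C\le i_2\le M.$$
Its three exponents are $a+1>0$, then $b(a+2-b)/(b-a)$, then $1-b<0$. Summing over dyadic ranges shows that $\sum_{i>C}\phi_i$ has the order of the maximum of this function over $i\ge C$.

The maximum is at $i_2$ if $b<a+2$, and at $\max\{i_1,C\}$ if $b>a+2$. Finally, $i_1\ge C$ exactly when $C\le C_*$. Substitution gives the three formulas. ∎

### A.6 PROOF OF THEOREM 4.4

Let $K=[N]$. If $\min\{M,C\}\ge N$, then $A_K$ and $V_K$ have rank $N$ almost surely. Theorem 4.5 applies with $\mathcal S=\operatorname{span}(e_1,\dots,e_N)$, $\rho>0$ and $\eta=0$, and gives $\hat V=V$.

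If $M<N$, then (13) gives $\mathcal E^*>0$.

If $C<N\le M$, use Step 1 of Section A.3, which needs only $C<|K|\le M$ and $S_K\succ0$. By (10), $R=0$ would force $V=Y$. This has probability zero, because $V\ne0$ is independent of $A$ and $M<d$. Since $z$ has a density given $\mathcal G$, the vector $w^\top V_K=-z^\top R$ has positive conditional variance. Hence $\mathcal E^*>0$. ∎

## B DEFERRED PROOFS FOR NONLINEAR NETWORKS

### B.1 PROOF OF THEOREM 4.5

Let $f\in\mathcal S$ be a unit vector and $\xi=(\Pi V)^+f$. Then $\|V\xi-f\|\le\eta$, so $\|Y\xi-Pf\|\le\eta$. Since $P_Y=P_YP$,
$$\|P_Yf\|^2=\|Pf\|^2-\|Q_YPf\|^2\ge\rho-\eta^2. \tag{14}$$
The quadratic loss (3) is therefore strongly convex in $\hat V\in\mathcal S^C$. Gradient flow on the last layer converges to weights that represent its unique minimizer.

Consider one task $v=\Pi v+g$, and write its estimate as $\hat v=\Pi v+f$. Since $Y=P_YV$, the vector $f$ minimizes $\|P_Y(f-g)\|$ over $\mathcal S$. If $f=0$, the error is $\|g\|^2$. Otherwise let $\alpha=\|P_Yf\|^2/\|f\|^2$. The normal equation and $g\perp f$ give
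$$\alpha\|f\|^2=\langle P_Yf,g\rangle=\langle P_Yf-\alpha f,g\rangle\le\sqrt{\alpha(1-\alpha)}\,\|f\|\,\|g\|.$$
Hence $\|\hat v-v\|^2=\|f\|^2+\|g\|^2\le\|g\|^2/\alpha$. Apply (14) and average over the tasks. ∎

### B.2 PROOF OF THEOREM 4.6

The lower bound for all students is (13).

**The student.** We have $\max\{u^\top x,0\}=\sum_i\sigma_ie_i(u)e_i(x)$. The coefficient $\sigma_i$ depends only on the degree of $e_i$, and $\sigma_i^2\asymp i^{-a}$ with $a=(d+2)/(d-1)$ (Bach, 2017, Appendix D). So the neurons are the columns of the operator $A$ with entries $\sigma_ie_i(u_j)$.

Let $N$ be the largest integer at most $\varepsilon\min\{C,M/\log M\}$ for which $e_1,\dots,e_N$ comprise complete degrees. Then $N\asymp\varepsilon\min\{C,M/\log M\}$. The small constant $\varepsilon$ is chosen below, and until then hidden constants do not depend on it. Each of the five probabilistic bounds that follow holds with probability at least $0.998$.

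By the addition theorem, $\sum_{i\le N}e_i(u)^2=N$ and $\sum_{i>N}\sigma_i^2e_i(u)^2\asymp N^{1-a}$ for all $u$. Apply Lemma C.3(i) to the vectors $(e_i(u_j))_{i\le N}$, and Lemma C.3(ii) with Markov's inequality to $(\sigma_ie_i(u_j))_{i>N}$. This gives
$$\|(\Pi A)^+\|^2\lesssim N^a/M,\qquad\|(I-\Pi)A\|^2\lesssim MN^{-a},$$
with $\Pi A$ onto $\mathcal S$. For a unit $f\in\mathcal S$, the function $g=A(\Pi A)^+f$ lies in the teacher's span and satisfies $\langle f,g\rangle=1$ and $\|g\|\lesssim1$. Hence $\rho\gtrsim1$.

Given $V_{[N]}$, the operator $(I-\Pi)V(\Pi V)^+$ has the law of $\operatorname{diag}(i^{-b/2})_{i>N}\,G\,(V_{[N]}V_{[N]}^\top)^{-1/2}$, where $G$ is standard Gaussian with $N$ columns. Lemma C.1 and Markov's inequality give
$$\eta^2\lesssim\frac{N^{1-b}}{CN^{-b}}\le\varepsilon,\qquad\mathcal L(\Pi V)\lesssim N^{1-b}.$$
Choose $\varepsilon$ so that $\eta^2\le\rho/2$, and apply Theorem 4.5.

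**The teacher.** Let $g$ be any combination of $M$ neurons. On a great circle it has at most $2M$ kinks, and between kinks it is a combination of $\cos\theta$ and $\sin\theta$. Put $r=1-g$ and $t=\pi/(4M)$. For at least half of the angles $\theta$, the arc $[\theta-t,\theta+t]$ contains no kink, and then
$$r(\theta-t)+r(\theta+t)-2\cos(t)\,r(\theta)=2(1-\cos t).$$
So the mean of $r^2$ on the circle is $\gtrsim M^{-4}$. Averaging over great circles gives $\|Qe_1\|^2\gtrsim M^{-4}$.

Given the neurons, the teacher's errors on the $C$ tasks are i.i.d., with mean $\mu\ge\|Qe_1\|^2$ and variance at most $2\mu^2$. For large $C$, Chebyshev's inequality gives $\mathcal L(Y)\ge\mu/2$. ∎

## C AUXILIARY LEMMAS

**Lemma C.1** (Gaussian estimates). *Let $G$ be a standard Gaussian matrix and $1\le p<\infty$.*

*(i) If $G$ has $q$ columns and $X$ is a fixed Hilbert–Schmidt operator, the $L^p$ norms of $\|XG\|$ and $\|XG\|_F$ are at most $c_p(\|X\|_F+\sqrt q\|X\|)$ and $c_p\sqrt q\|X\|_F$, respectively.*

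*(ii) If $G$ or $G^\top$ has size $q\times r$, with $1\le q\le2r/3$ and $r$ large in terms of $p$, the $L^p$ norm of $\|G^+\|$ is at most $c_pr^{-1/2}$.*

*(iii) If $f$ is in the Gaussian Sobolev space $W^{1,p}$, then $\|f(G)-\mathbb Ef(G)\|_{L^p}\le c_p\big\|\,\|\nabla f(G)\|_F\big\|_{L^p}$.*

Parts (i) and (ii) follow by integrating the bounds in Halko et al. (2011, Propositions 10.1, 10.3 and 10.4). Part (iii) is the Gaussian Poincaré inequality in $L^p$ (Pisier, 1986).

**Lemma C.2** (Cramér–Rao inequality). *Suppose $z$ has density $e^{-H}$, equal to a nondegenerate Gaussian density times a polynomial bounded below by a positive constant. Then $\operatorname{Cov}(z)\succeq(\mathbb E\nabla^2H)^{-1}$.*

*Proof.* Integration by parts gives $\mathbb E[(z-\mathbb Ez)\nabla H^\top]=I$ and $\mathbb E[\nabla H\nabla H^\top]=\mathbb E\nabla^2H$. Take the Schur complement in the covariance matrix of $(z,\nabla H)$. ∎

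**Lemma C.3** (Matrix Chernoff bounds; Tropp, 2015, Theorems 5.1.1 and 7.2.1). *Let $\xi_1,\dots,\xi_M$ be i.i.d. vectors with $\|\xi_j\|^2\le r$ and $\mathbb E\xi_j\xi_j^\top=\Sigma$. Put $W=\sum_j\xi_j\xi_j^\top$.*

*(i) If $\Sigma=I_N$, then $W\succeq(M/2)I$ with probability at least $1-Ne^{-M/(8r)}$.*

*(ii) $\mathbb E\|W\|\le2M\|\Sigma\|+r\log(2\operatorname{tr}\Sigma/\|\Sigma\|)$.*

Part (ii) extends to vectors in $\ell^2$ by truncation and monotone convergence.
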